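# The Arithmetic of Asset Division: Lossless Splits and Hardness in Two-Battlefield Team Blotto Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** When a pool of resources is handed to agents who cannot correlate their random choices, some divisions of the pool cost nothing while others weaken the team's guarantee. Paarporn, Chandan, Alizadeh and Marden studied this effect in a Colonel Blotto game on two equally valued battlefields, where two sub-colonels share a budget $B$ against an enemy with budget $E>B$. They gave a sufficient condition for a division to be *lossless*, meaning that it matches the centralized security value. We ask how far their condition can be extended. Write $B/(E-B)=m-1+r$, with $m$ an integer and $0\le r<1$. For every $m$ and every $r<2/3$, we find all lossless divisions. They form three families, governed by the factorizations of $m$, of $2m$ and, unexpectedly, of $m+1$. The list is no longer complete at $r=2/3$. Two limits follow. First, when budgets are written in binary, finding an exactly optimal division subject to a minimum share is at least as hard as factoring integers. Deciding whether a given interval contains a lossless division is NP-hard under randomized reductions. Second, for $r<2/3$, the lossless divisions form only $m^{o(1)}$ short intervals on average over $m$.

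## I. Introduction

The operator of a multi-agent system often has to assign resources before the agents act, and cannot coordinate them afterwards. Against a strategic opponent this can be costly, because good defensive strategies are random and independent agents can produce only some joint distributions. The operator would therefore like to know which assignments preserve the performance of a single commander.

Paarporn, Chandan, Alizadeh and Marden [1] posed this problem for two sub-colonels who jointly contest two equally valued battlefields against a stronger enemy. A single commander would randomize evenly over $m$ allocations, where $m$ depends on the budgets. Proposition 1 of [1] shows that each divisor of $m$ gives an interval of divisions on which the team does equally well. The authors also prove that the team's value is not monotonic in the division. In addition, they report a numerically optimal division that their proposition does not explain, and leave its verification open.

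This paper addresses the question: "Exactly which divisions lose nothing, and can an operator find one efficiently?" The answer depends on the fractional part $r$ of $B/(E-B)$, where $B$ and $E$ are the budgets of the team and the enemy.

Our main contribution is the complete list of lossless divisions for all $m$ and all $r<2/3$ (Theorem 1). The threshold $2/3$ is sharp for this list. Both games simulated in [1] lie in this range, so the theorem settles them, including the unexplained division. One of our three families comes from the divisors of $m+1$, and its strategies are in general not uniform.

The list also limits further improvement of [1]. With budgets in binary, solving the constrained design problem of [1] exactly is at least as hard as factoring, and a two-sided version is NP-hard under randomized reductions (Theorem 2). For $r<2/3$, the number of intervals found in [1] can be increased only by a subpolynomial factor on average, although it grows exponentially when $m$ is a power of two (Theorem 3).

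**Related works:** The centralized two-battlefield game was solved in [2], and its equilibria were characterized in [3]. Teams that randomize independently are studied in [4], [5]. On the computational side, the classical continuous Blotto game has a fully polynomial approximation scheme [6]. Equilibrium computation is PPAD-hard on two battlefields with more general piecewise constant payoffs [7]. Our hardness results keep the classical payoff and concern the operator's choice of budgets.

The closest mathematical work concerns loaded dice with a uniform total. Krasner and Ranulac [8] classified the nonnegative factorizations of $1+x+\dots+x^{n-1}$; see also [9], [10]. Approximately uniform totals are treated in [11], [12], and deciding whether a general finite distribution is decomposable is NP-complete [13]. For $r<1/2$, our classification follows quickly from [8]. For $1/2\le r<2/3$, the team's total need not be uniform, and we prove a new factorization theorem. Its first step, a comparison of extreme coefficients, is borrowed from the dice literature. Theorem 2(b) adapts the folklore reduction from subset sum to finding a divisor in an interval, a hardness result attributed to Alon and Kilian in [14].

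## II. Model

### A. Centralized Colonel Blotto game with two battlefields

Blotto has budget $B$ and Enemy has budget $E>B$. Each splits its budget between two battlefields of value $1$. The larger allocation wins a battlefield, and a tie is worth $1/2$. Put
$$d=E-B,\qquad m=\lfloor B/d\rfloor+1,\qquad r=B/d-(m-1)\in[0,1).$$
Suppose Blotto sends a random amount $Z\in[0,B]$ to the first battlefield and Enemy sends $e\in[0,E]$. Blotto's expected payoff is
$$1-\tfrac12\mathbb P(e-d<Z\le e)-\tfrac12\mathbb P(e-d\le Z<e).$$
Define the concentration $Q(Z)=\sup_x\mathbb P(x<Z<x+d)$. The indicator of a half-open interval of length $d$ is a pointwise limit of indicators of open ones. Hence half-open intervals of length $d$ also have mass at most $Q(Z)$, and the infimum of Blotto's payoff over $e$ is $1-Q(Z)$.

Since $m$ half-open intervals of length $d$ cover $[0,B]$, we have $Q(Z)\ge1/m$. The uniform law on $\{0,d,\dots,(m-1)d\}$ attains this bound. The centralized security value is therefore $V^*=1-1/m$. Our index $m$ agrees with that of [1] unless $B/d$ is an integer, in which case the tie rule gives the value just derived.

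### B. Team Colonel Blotto game with two battlefields

Two players now receive budgets $B_1$ and $B_2=B-B_1$. They send independent amounts $X\in[0,B_1]$ and $Y\in[0,B_2]$ to the first battlefield, and the rest to the second. The distributed security value is
$$V_d^*(B_1)=1-\min_{X,Y}Q(X+Y).$$
The minimum is attained, because the strategy sets are weakly compact and $Q$ is lower semicontinuous. We call a division *lossless* if $V_d^*(B_1)=V^*$. The design problem in [1] is to maximize $V_d^*$ over $B_1\in[\alpha B,B/2]$ for a given minimum share $\alpha$.

### C. Example and discussion

Proposition 1 of [1] says that $B_1\in[(k-1)d,(k-1+r)d]$ is lossless whenever $k$ divides $m$. Its strategies make $X+Y$ uniform on an arithmetic progression. One might expect such totals to account for every lossless division. The next example works differently.

**Example 1.** Let $B=9$ and $E=11$, so that $d=2$, $m=5$ and $r=1/2$. Take $B_1=2$ and $B_2=7$. Let $X$ equal $0,1,2$ with probabilities $\frac25,\frac15,\frac25$. Let $Y$ equal $0,3,4,7$ with probabilities $\frac13,\frac16,\frac16,\frac13$. The law of $X+Y$ on $\{0,\dots,9\}$ is
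$$\tfrac1{30}(4,2,4,2,3,3,2,4,2,4).$$
Adjacent entries sum to at most $1/5$, so the division is lossless. As we will see, this happens because $2$ divides $m+1$.

## III. Main results

A *chain* for $n$ is a sequence $1=n_0<n_1<\dots<n_t=n$ in which each term divides the next. Let $D(n)$ be the set of all numbers
$$\sum_{i\in S}(n_i-n_{i-1}),\qquad S\subseteq\{1,\dots,t\},\tag{1}$$
over all chains for $n$. Thus $D(n)\subseteq\{0,\dots,n-1\}$, and $k-1\in D(n)$ for every divisor $k$ of $n$.

**Theorem 1.** Suppose $r<2/3$. A division is lossless if and only if, possibly after exchanging the players, $B_1\ge ad$ and $B_2\ge bd$ for one of the following pairs $(a,b)$:

- **Type I:** $(\ell,\ m-1-\ell)$, where $\ell\in D(m)$.
- **Type II:** $(\ell/2,\ (2m-1-\ell)/2)$, where $\ell\in D(2m)$.
- **Type III:** $(s-1,\ m+\frac12-s)$, where $s$ divides $m+1$ and $1<s<m+1$.

Types II and III can occur only when $r\ge1/2$. The "only if" assertion fails for $m=7$ and $r=2/3$.

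**Theorem 2.** Consider the games $B=4m-3$, $E=4m+1$ with $m\ge2$. The integer $m$ and the rationals $\alpha,\beta$ are given in binary.

(a) If $m$ is composite, any maximizer of $V_d^*$ over $[4,B/2]$ yields a nontrivial factor of $m$ after two gcd computations. Deciding whether $[\alpha B,B/2]$ contains a lossless division is polynomial-time Turing equivalent to integer factorization.

(b) Deciding whether $[\alpha B,\beta B]$ contains a lossless division is in NP. It is NP-hard under zero-error randomized reductions, even if the prime factorization of $m$ is supplied.

Let $\nu(m)$ count the pairs in Theorem 1 together with their exchanges. For $r<2/3$, the lossless set is a union of at most $\nu(m)$ intervals, each of length at most $rd$.

**Theorem 3.** For every $\varepsilon>0$,
$$\sum_{m\le T}\nu(m)=O_\varepsilon(T^{1+\varepsilon}).$$
Consequently, for all $m$ outside a set of density zero and all $r<2/3$, lossless divisions occupy at most a fraction $m^{-1+\varepsilon}$ of $[0,B]$. In contrast, if $m$ is a power of two, then $[jd,(j+r)d]$ is lossless for every $j=0,\dots,m-1$.

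**Remark 1.** Theorem 2 concerns exact optimality in games with $B/E$ very close to $1$. It makes no claim about approximating the value.

We begin with the constructions (Proposition 1). For the converse, we round arbitrary optimal strategies to a lattice, which gives a polynomial factorization (Lemma 2). Lemmas 3 and 4 determine the possible degrees of the factors, and we then recover the exact budgets from those degrees. Theorems 2 and 3 follow from the arithmetic of $D(n)$.

From now on we measure resources in units of $d$, so that $B=m-1+r$. We write $\{x\}$ for the fractional part of $x$. The coefficient of $x^i$ in a polynomial $p$ is $p_i$, which is zero for indices out of range. We use one classical result.

**Fact 1** ([8]; see also [9], [10]). Let $p,q$ have nonnegative real coefficients and constant term $1$. If $pq=1+x+\dots+x^{n-1}$, then
$$p=\prod_{i\in S}\frac{1-x^{n_i}}{1-x^{n_{i-1}}}$$
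for some chain for $n$ and some $S$. Conversely, every chain and every $S$ give such a factorization. The possible degrees of $p$ are therefore exactly the elements of $D(n)$.

For $s\ge2$ and $c>0$, define
$$p^{s,c}=1+cx+x^2+cx^3+\dots+cx^{2s-3}+x^{2s-2}.$$
Then
$$(1+x)p^{s,c}=\sum_{i=0}^{2s-1}x^i+c\sum_{i=1}^{2s-2}x^i.\tag{2}$$

**Proposition 1.** If $B_1\ge a$ and $B_2\ge b$ for a pair of Type I, II or III, then the division is lossless.

*Proof.* Let $kX$ and $kY$ have probability generating polynomials $p/p(1)$ and $q/q(1)$. Then $Q(X+Y)$ is the largest sum of $k$ consecutive coefficients of $pq$, divided by $p(1)q(1)$. Types I and II follow from Fact 1 with $n=km$ and $k=1,2$.

For Type III, write $m+1=s(J+1)$ with $J\ge1$. Take $k=2$, $c=1/J$, $p=p^{s,c}$ and
$$q=\sum_{j=0}^{J}\big(cj\,x^{2sj-1}+(1-cj)\,x^{2sj}\big).$$
The degrees are $2s-2$ and $2sJ-1=2m+1-2s$, as required.

By (2), each coefficient of $(1+x)pq$ is a sum of $2s$ consecutive coefficients of $q$, with weights $1,1+c,\dots,1+c,1$. If this window contains a pair of indices $2sj-1,2sj$, it contains no other nonzero coefficient, and the sum is at most $1+c$. Otherwise the window runs from $2sj$ to $2s(j+1)-1$. The sum is then $(1-cj)+c(j+1)=1+c$ for $0\le j<J$, and zero for other $j$. Finally,
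$$p(1)q(1)=(s+(s-1)c)(J+1)=m(1+c).$$
Hence $Q(X+Y)=1/m$. ∎

The next lemma is the necessity part of [1, Lemma 1], in the form we need.

**Lemma 1.** If $Z\in[0,B]$ and $Q(Z)=1/m$, then:

(i) $\lfloor Z\rfloor$ is uniform on $\{0,\dots,m-1\}$;

(ii) every point in the support of $Z$ has fractional part at most $r$;

(iii) for each $t\in[0,1)$, the probability $\mathbb P(j\le Z\le j+t)$ is nonincreasing in the integer $j\ge0$.

*Proof.* Each of the $m$ intervals $[j,j+1)$ has mass at most $1/m$, which gives (i). The interval $(j+r,B]$ has mass at most $(m-1-j)/m$. By (i), all of this mass lies in $[j+1,B]$, which gives (ii). For (iii), compare $(j+t,j+1+t]$, which has mass at most $1/m$, with $[j,j+1)$. ∎

**Definition 1.** A polynomial $z$ of degree at most $2m-1$ is *balanced* if it has nonnegative coefficients, $z_0>0$, and
$$z_0+z_1=z_2+z_3=\dots=z_{2m-2}+z_{2m-1},\qquad z_0\ge z_2\ge\dots\ge z_{2m-2}.$$

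Fix strategies for which $Z=X+Y$ has $Q(Z)=1/m$. Translate them so that their supports $\mathcal X,\mathcal Y$ have minimum $0$. The support of $Z$ is $\mathcal Z=\mathcal X+\mathcal Y$, and it contains both $\mathcal X$ and $\mathcal Y$. We say that $x\in\mathcal X$ and $y\in\mathcal Y$ *carry* if $\{x\}+\{y\}\ge1$. Define the *class* of a point by
$$\kappa(x)=2\lfloor x\rfloor+\mathbf 1[\{x\}>1/3].$$

**Lemma 2.** Suppose $r<2/3$ and some pair carries. Then any $x\in\mathcal X$ and $y\in\mathcal Y$ of odd class carry, and $\kappa(x+y)=\kappa(x)+\kappa(y)$ on $\mathcal X\times\mathcal Y$. Every class that meets one of the three supports has positive probability under the corresponding law. The generating polynomials of $\kappa(X)$ and $\kappa(Y)$ each have a term of odd degree, and their product is balanced.

*Proof.* Let $x^*,y^*$ carry. By Lemma 1(ii), their fractional parts lie in $[1-r,r]$. Applying Lemma 1(ii) to $x+y^*$ shows that each $x\in\mathcal X$ is of one of two kinds:
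$$\text{low: }\{x\}\le r-\{y^*\}\le2r-1<\tfrac13,\qquad\text{high: }\{x\}\ge1-\{y^*\}\ge1-r>\tfrac13.$$
The same holds for $\mathcal Y$, with $x^*$ in place of $y^*$. Now consider $\{x\}+\{y\}$.

- For two low points, it is at most $2r-\{x^*\}-\{y^*\}\le2r-1$.
- For one low and one high point, it lies in $[1-r,3r-1]\subset(\frac13,1)$.
- For two high points, it is at least $2-2r>r$. By Lemma 1(ii) the points carry, and then $\{x+y\}\le2r-1$.

Thus $\kappa$ is additive. All fractional parts in $\mathcal Z$ lie in $[0,2r-1]\cup[1-r,r]$. So the classes cut each support into separated compact pieces, each of positive probability. Both $x^*$ and $y^*$ have odd class. The product generates $\kappa(Z)$, and it is balanced by Lemma 1(i) and Lemma 1(iii) with $t=1/3$. ∎

**Lemma 3.** Let $z=pq$ be balanced, where $p$ and $q$ have nonnegative coefficients and each has a term of odd degree. Then $\deg z=2m-1$. Name the factors so that $A=\deg p$ is even and $C=\deg q$ is odd. Then $z_C=p_0q_C$. There are also a labelling $\{f,g\}=\{p,q\}$ and an odd $h$ with $3\le h\le C$ such that
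$$z_1=f_1g_0=f_0g_h=z_h>0.\tag{3}$$
Moreover, one of the following holds.

(a) All $2m$ coefficients of $z$ are equal.

(b) We have $g=q$. After rescaling the factors, $p=p^{s,c}$ with $s=A/2+1$ and $0<c<1$, while $z_0=z_{2m-1}=1$ and $z_1=c$.

*Proof.* **Step 1: the two ends.** The odd coefficients of $z$ are nondecreasing and not all zero, so $\deg z=2m-1$. Balance gives
$$p_0q_0=z_0\ge z_A\ge p_Aq_0,\qquad p_Aq_C=z_{2m-1}\ge z_C\ge p_0q_C.$$
Hence $p_0=p_A$, and equality holds throughout.

Let a tilde denote reversal of the coefficient list. Then $\tilde z=\tilde p\tilde q$ is also balanced. Rescale all six polynomials to have constant term $1$. The equalities above give $p_A=1$ and, for some $c$,
$$z_i=\begin{cases}1,&i\text{ even},\\ c,&i\text{ odd},\end{cases}\quad(0\le i\le A+1),\qquad z_i\le1\text{ for every even }i.\tag{4}$$
The same holds for $\tilde z$, with a constant $\tilde c$. Both constants are positive, since $p$ and $\tilde p$ have terms of odd degree below $A$.

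The equalities also force the other terms of $z_A$ and $z_C$ to vanish. That is, $\tilde p_iq_i=p_i\tilde q_i=0$ for all $i\ge1$. This yields the following rule.

> (R) If $i\ge1$, $p_i+q_i>0$ and $\tilde p_i+\tilde q_i>0$, then $q_i=\tilde q_i=0$ or $p_i=\tilde p_i=0$.

Indeed, $p_i>0$ forces $\tilde q_i=0$, then $\tilde p_i>0$, then $q_i=0$. The case $q_i>0$ is symmetric.

By (R), we can label the factors $f,g$ so that $g_1=\tilde g_1=0$. Let $h\ge2$ be the least positive index with $g_h+\tilde g_h>0$. Then $f_i=z_i$ for $i<h$. We have $h\le A+1$: this is clear if $g=p$, and if $f=p$ it follows from $f_{A+1}=0<z_{A+1}$. Applying (R) at $h$ gives
$$f_i=z_i>0\ \ (0\le i<h),\qquad f_h=0,\qquad g_h=z_h,\tag{5}$$
and the same holds for the reversals.

**Step 2: $h$ is odd.** Suppose $h$ is even, so that $g_h=1$. We show by induction on even $i\le A$ that
$$f_i=\tilde f_i\in\{0,1\},\qquad g_i=\tilde g_i\in\{0,1\},$$
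$$g_{i+1}=\tilde g_{i+1}=0,\qquad f_{i+1}=cf_i,\qquad \tilde f_{i+1}=\tilde cf_i.$$
This holds for $i=0$. For $i\ge2$, only even $k$ contribute to $\sum_{0<k<i}f_kg_{i-k}$. This sum is therefore an integer, and it is the same for the reversals. So $f_i+g_i=\tilde f_i+\tilde g_i\in\{0,1\}$, and (R) gives the first line.

Next, the induction hypothesis gives
$$c=z_{i+1}=f_{i+1}+g_{i+1}+c(z_i-f_i),$$
so $f_{i+1}+g_{i+1}=cf_i$. If $g_{i+1}>0$, then $f_i=1$ and
$$z_{i+h}\ge f_ig_h+f_{h-1}g_{i+1}>1,$$
contrary to (4). The reversals are treated identically, which completes the induction.

If $g=p$, it follows that $p$ has no term of odd degree. If $f=p$, it follows that $p_{A+1}=c>0$. Both are impossible.

Thus $h$ is odd, and (3) follows from (4) and (5). Both factors have degree at least $h-1$ and $C$ is odd, so $h\le C$. Also $1\ge z_{h+1}\ge f_1g_h=c^2$, and likewise $\tilde c\le1$.

If $c=\tilde c=1$, then $z_0=z_1$ and $z_{2m-2}=z_{2m-1}$, so balance gives (a). Otherwise we may assume $c<1$, since conclusion (b) is invariant under reversal. It suffices to prove that $h=A+1$. In that case (5) gives $f=p=p^{s,c}$. Hence $\tilde c=c$, and balance gives $z_{2m-1}=1$.

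**Step 3: $h=A+1$.** Suppose instead that $h<A$. Consider the power series $\phi=z/(1+cx^h)$. Write $i=jh+v$ with $0\le v<h$. For $i\le A+1$, the recursion $\phi_i=z_i-c\phi_{i-h}$ gives these values of $\phi_i$:

| | $v$ even | $v$ odd |
|---|---|---|
| $j$ even | $1$ | $c^{j+1}$ |
| $j$ odd | $0$ | $1-c^{j+1}$ |

Define $\tilde\phi$ in the same way from $\tilde z$ and $\tilde c$.

We claim that $g_i=\tilde g_i=0$ for $h<i\le A$. If not, let $i=jh+v$ be the least exception. Then $f_k=\phi_k$ for $k<i$, and $f_i+g_i=\phi_i$. The same holds for the reversals.

Suppose $j$ is odd. If $v$ is even, then $\phi_i=\tilde\phi_i=0$. If $v$ is odd, then
$$c=z_{i+1}\ge g_hf_{i+1-h}+g_if_1=c+cg_i,$$
and similarly for the reversals. In both cases $g_i=\tilde g_i=0$, a contradiction.

So $j$ is even and $j\ge2$. Now $\phi_i,\tilde\phi_i>0$, and (R) gives $g_i=\phi_i>0$. Each remaining case contradicts (4).

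- If $v=0$, then $z_{i+1}\ge g_if_1+g_hf_{i+1-h}=c+c(1-c^j)>c$.
- If $v>0$ is even, then $z_{(j+1)h+1}\ge g_if_{h+1-v}+g_hf_{jh+1}=1+c^{j+2}>1$.
- If $v$ is odd and $(j+1)h\le A$, then $z_{(j+1)h}\ge g_hf_{jh}+g_if_{h-v}>c$.
- If $v$ is odd and $(j+1)h>A$, then $i$ is odd and $0<A-i<h$. Hence $z_A\ge p_Aq_0+g_if_{A-i}>1$.

This proves the claim. In particular $g_A=0$, so $f=p$. Moreover $p_k=\phi_k$ and $\tilde p_k=\tilde\phi_k$ for $k\le A$.

Write $A=jh+v$. Since $p_A=1$ and $0<c<1$, the table shows that $j$ and $v$ are even. Also $j\ge2$, because $A>h$. Since $p_{A-1}=\tilde p_1=\tilde c>0$, the table rules out $v=0$. Therefore
$$\tilde c=p_{A-1}=c^{j+1}<c,\qquad c=\tilde p_{A-1}=\tilde c^{\,j+1}\le\tilde c,$$
which is a contradiction. ∎

It remains to find the values of $m$ for which case (b) can occur. The idea is that the monotonicity constraints have a fixed total slack. For all but two residues of $m$ modulo $s$, each end of the polynomial uses more than half of it.

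**Lemma 4.** Let $z=p^{s,c}q$ be balanced, where $s\ge2$, $0<c<1$ and $q$ has nonnegative coefficients. If $z_0=z_{2m-1}=1$ and $z_1=c$, then $s$ divides $m$ or $m+1$.

*Proof.* Suppose not. Then $m=sL-N$ for integers $L,N$ with $2\le N\le s-1$. In particular $s\ge3$.

Define the slacks $\delta_i=1+c-z_i-z_{i-1}$ for $0\le i\le2m$. By balance, they are nonnegative and vanish for odd $i$. Also
$$\delta_0=c,\qquad\sum_{i=0}^{2m}\delta_i=1+c.\tag{6}$$
Put $G(i)=\sum_{t\le i}q_t$. By (2),
$$1+c-\delta_i=[G(i)-G(i-2s)]+c\,[G(i-1)-G(i-2s+1)].\tag{7}$$
The second bracket is at most the first. So $G(i)\ge G(i-2s)+1$ for odd $i\in[1,2m-1]$, and hence
$$G(2s(j-1)+1)\ge j\qquad(1\le j\le L).\tag{8}$$
In particular $q(1)\ge L$. This gives $m(1+c)=z(1)\ge(s+(s-1)c)L$, which rearranges to $cL\ge N(1+c)$. With $K=\lfloor1/c\rfloor$, we obtain
$$L\ge2K+2,\qquad m>s(2K+1).\tag{9}$$

We will show that
$$\sum_{i=0}^{2sK}\delta_i>\frac{1+c}{2}.\tag{10}$$
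The hypotheses are invariant under reversal, which replaces $\delta_i$ by $\delta_{2m-i}$. The same bound therefore holds for the sum over $i\ge2m-2sK$. The two ranges are disjoint by (9), and this contradicts (6).

To prove (10), set $u_k(j)=G(2sj-k)-j$, which is nonincreasing in $k$. For $1\le k\le2s-1$ we have $u_k(0)=0$, and (8) gives $u_k(j)\ge0$ for $1\le j\le K+1$. For $0\le k\le2s-1$ and $1\le j\le K+1$, equation (7) reads
$$u_k(j)-u_k(j-1)=c\,[u_{k-1}(j-1)-u_{k+1}(j)]-\delta_{2sj-k}.\tag{11}$$

Sum (11) over odd $k$, use $u_0(j-1)-u_{2s}(j)=1$, and then sum over $j$. The result is
$$\sum_{k=1,3,\dots,2s-1}u_k(j)+c\sum_{k=2,4,\dots,2s-2}u_k(j)=cj.\tag{12}$$
Next sum (11) over $j$ with $k=4$. Since $s\ge3$, we have $u_5(j)\ge0$, and so
$$u_0(K)-1=u_{2s}(K+1)\le u_4(K+1)\le c\sum_{j=1}^Ku_3(j).\tag{13}$$
Finally, sum (11) over $1\le j\le K$ with $k=0$. Here $u_0(0)=1$ and $u_{-1}(j-1)=1+u_{2s-1}(j)\ge1$. Using (13) and then (12),
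$$\sum_{j=0}^K\delta_{2sj}\ \ge\ c+c\sum_{j=1}^K[1-u_1(j)-u_3(j)]\ \ge\ c\sum_{j=0}^K(1-cj)+c^2\sum_{j=1}^Ku_2(j).$$
Put $\theta=1-cK\in[0,c)$. Then
$$c\sum_{j=0}^K(1-cj)=\frac{1+c+\theta(c-\theta)}2.$$
This proves (10) unless $\theta=0$ and $u_2(1)=\dots=u_2(K)=0$.

In that case $K=1/c\ge2$, and $u_k(1)=u_k(2)=0$ for $2\le k\le2s-1$. Equation (12) gives $u_1(1)=c$. Then (11) with $k=j=2$ gives $\delta_{4s-2}=c^2>0$. This term occurs in (10) and has not yet been counted, so (10) holds in this case too. ∎

*Proof of Theorem 1.* Sufficiency is Proposition 1. For necessity, take optimal strategies normalized as before Lemma 2. If no pair carries, then $\lfloor X\rfloor+\lfloor Y\rfloor=\lfloor Z\rfloor$ is uniform, and Fact 1 gives a pair of Type I.

Otherwise, apply Lemmas 2 and 3, naming the players so that $p$ generates $\kappa(X)$. Then $B_1\ge A/2$. The point $\bar y=\max\mathcal Y$ has integer part $(C-1)/2$. We claim that $\{\bar y\}\ge1/2$, so that $B_2\ge C/2$.

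Let $\lambda_i$ be the fractional part of the least point of class $i$ in $\mathcal Z$. If $i<i'$ are odd and $z_i=z_{i'}>0$, then also $z_{i-1}=z_{i'-1}$. Lemma 1(iii), with $t$ decreasing to $\lambda_{i'}$, then gives $\lambda_i\le\lambda_{i'}$.

By (3), each of the classes $1$ and $h$ arises from a single pair of classes, one of which is class $0$. Since both supports contain $0$, the least points of classes $1$ and $h$ lie in the supports of different players. They carry, by Lemma 2. Thus $\lambda_1+\lambda_h\ge1$ and $\lambda_1\le\lambda_h$, so $\lambda_h\ge1/2$.

In case (a) of Lemma 3, we conclude that $\{\bar y\}\ge\lambda_C\ge\lambda_h\ge1/2$. By Fact 1, the pair $(A/2,C/2)$ is of Type II.

In case (b) we have $g=q$, so some $y\in\mathcal Y$ has $\{y\}\ge1/2$. Let $x_0$ be the largest point of class $0$ in $\mathcal X$. Since $z_C=p_0q_C$, the largest point of class $C$ in $\mathcal Z$ is $x_0+\bar y$. Put $t=x_0+\{\bar y\}<1$. Then $\mathbb P(j\le Z\le j+t)=1/m$ for $j=\lfloor\bar y\rfloor$. By Lemma 1(iii), the same holds for $j=\lfloor y\rfloor$. The point $x_0+y\in\mathcal Z$ has integer part $\lfloor y\rfloor$, so $x_0+\{y\}\le t$. Therefore $\{\bar y\}\ge\{y\}\ge1/2$, as claimed.

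In this case $(A/2,C/2)=(s-1,m+\frac12-s)$, with $2\le s\le m$. By Lemma 4, either $s$ divides $m+1$ and this pair is of Type III, or $s$ divides $m$ and it dominates the Type I pair $(s-1,m-s)$. This proves necessity. Pairs of Types II and III have $a+b=m-\frac12$, so they require $r\ge1/2$.

Finally, let $m=7$ and $r=2/3$. Take $X$ uniform on $\{0,\frac13,\dots,2\}$ and $Y$ uniform on $\{0,\frac73,\frac{14}3\}$. Their sum is uniform on $21$ points spaced $1/3$ apart, so the division $(2,\frac{14}3)$ is lossless. However, $D(7)=\{0,6\}$ and $D(14)=\{0,1,6,7,12,13\}$. Up to exchange, the listed pairs are
$$(0,6),\quad(0,\tfrac{13}2),\quad(\tfrac12,6),\quad(1,\tfrac{11}2),\quad(3,\tfrac72),$$
and $(2,\frac{14}3)$ dominates none of them. ∎

*Proof of Theorem 2.* These games have $d=4$ and $r=1/4$. In units of $d$, the lossless set is $\bigcup_{\ell\in D(m)}[\ell,\ell+\frac14]$.

Let $P$ be the least prime factor of $m$. If $\ell\in D(m)$ and $0<\ell<m/2$, then
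$$(1-1/P)\,n\le\ell\le n-1\quad\text{for some divisor }n\text{ of }m\text{ with }1<n<m.\tag{14}$$
To see this, take $n=n_i$ for the largest $i\in S$ in (1). The case $n=m$ is excluded because it would give $\ell\ge m/2$.

(a) If $m$ is composite, then $m/P-1$ is a feasible lossless division. So every maximizer is lossless, and its integer part $\ell$ lies in $D(m)$, with $0<\ell<m-1$. By (1), $n_1$ divides $\ell$ or $\ell+1$. Hence $\gcd(\ell,m)$ or $\gcd(\ell+1,m)$ is a nontrivial factor of $m$.

By (14), the largest lossless division in $[0,B/2]$ is $m/P-3/4$. Knowing $P$ therefore solves the decision problem. Conversely, binary search with the decision problem recovers $P$, and repetition factors $m$.

(b) A chain and a subset $S$ form a certificate of polynomial size. For hardness, we are given nonnegative integers $a_1,\dots,a_{2k},t$, and ask whether some $k$ of the $a_i$ sum to $t$. Subset sum reduces to this problem by padding with zeros.

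Put $H=t+\sum_i(a_i+1)$. Choose an even integer $R=O(H^2)$ that is at least $100H^2$ and exceeds a suitable absolute constant. Set $\eta=1/R$, $M=R^{10}$ and $x_i=M(1+\eta a_i)$.

Ingham's theorem [15] states that $[x,x+x^{2/3}]$ contains $(1+o(1))x^{2/3}/\ln x$ primes. Random sampling and deterministic primality testing [16] thus find primes $P_i\in[x_i,x_i+x_i^{2/3}]$ in expected polynomial time. Let $m=\prod_iP_i$, and ask about the interval
$$\mathcal I=\big[M^k(1+\eta(t-\tfrac12)),\ M^k(1+\eta(t+\tfrac12))\big].$$
Its endpoints are integers in $(0,m/2)$. So it contains a lossless division exactly when it meets $D(m)$.

Since $x_i^{2/3}\le\eta^2M$, we have $|\ln(P_i/M)-\eta a_i|\le\eta^2(a_i^2+1)$. Every divisor of $m$ has the form $P_I=\prod_{i\in I}P_i$, and
$$\Big|\ln P_I-|I|\ln M-\eta\sum_{i\in I}a_i\Big|\le\eta/100.$$
Similarly, the logarithms of the endpoints of $\mathcal I$ are within $\eta/100$ of $k\ln M+\eta(t\mp\frac12)$.

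If $I$ solves the instance, then $P_I-1\in D(m)\cap\mathcal I$. Conversely, let $\ell\in D(m)\cap\mathcal I$. By (14), some $I$ satisfies $|\ln\ell-\ln P_I|\le2/M\le\eta/100$. Therefore
$$\Big|(|I|-k)\ln M+\eta\Big(\sum_{i\in I}a_i-t\Big)\Big|\le0.53\,\eta.$$
Since $\eta H<1$ and $\ln M>2$, this forces $|I|=k$. It then forces $\sum_{i\in I}a_i=t$. ∎

*Proof of Theorem 3.* We have $\nu(m)\le|D(m)|+|D(2m)|+2\tau(m+1)$, where $\tau$ counts divisors. It suffices to bound $\sum_{n\le T}|D(n)|$.

The pairs $(\ell,n)$ with $\ell\in D(n)$ form a monoid under
$$(\ell,n)(\ell',n')=(\ell+n\ell',\,nn'),$$
which corresponds to concatenating chains. Refining chains shows that it is generated by $(0,P)$ and $(P-1,P)$ for primes $P$.

Fix $\varepsilon\in(0,1)$. Given $K\ge1$, put $W=\zeta(2)\prod_{P\le K}(1-P^{-\varepsilon})^{-1}$. Choose $K'>K$ so that $\sum_{P>K'}P^{-1-\varepsilon}\le1/(4W)$. Let $\rho(n)$ be the largest divisor of $n$ whose prime factors all lie in $(K,K']$. Give $(\ell,n)$ the multiplicative weight $n^{-1-\varepsilon}\rho(n)^{-2}$.

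Since $|D(n)|\le n$, the elements for which $n$ has no prime factor above $K'$ have total weight at most $W$. Every element is a product of $j+1$ such elements separated by $j$ generators with $P>K'$, for some $j\ge0$. The weight of the whole monoid is thus at most
$$\sum_{j\ge0}W^{j+1}(2W)^{-j}=2W.$$
Hence at most $2WT^{1+3\varepsilon}$ elements have $n\le T$ and $\rho(n)\le T^\varepsilon$.

Starting from $K=1$, iterate the passage from $K$ to $K'$ to obtain $\lceil1/\varepsilon\rceil$ disjoint ranges of primes. Each $n\le T$ has $\rho(n)\le T^\varepsilon$ for at least one range. So $\sum_{n\le T}|D(n)|=O_\varepsilon(T^{1+3\varepsilon})$, and the first claim follows on renaming $\varepsilon$.

The lossless fraction of $[0,B]$ is at most $\nu(m)r/(m-1+r)\le\nu(m)/m$. The second claim now follows from Markov's inequality and the first claim with $\varepsilon/2$. For the last claim, the chain $1,2,4,\dots,m$ gives $D(m)=\{0,\dots,m-1\}$. ∎

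## IV. Numerical instances

Theorem 1 gives the exact lossless sets for the continuous versions of the two games simulated in [1, Fig. 3]. We return to the original units.

For $B=36$ and $E=50$, we have $d=14$, $m=3$ and $r=4/7$. The lossless divisions in $[0,18]$ are exactly
$$[0,8]\cup[14,15].$$
On the second interval, player 1 can randomize uniformly over $\{0,7,14\}$ and player 2 over $\{0,21\}$. This verifies the division $B_1=15$ left open in [1].

For $B=42$ and $E=50$, we have $d=8$, $m=6$ and $r=1/4$. The lossless divisions in $[0,21]$ are exactly
$$[0,2]\cup[8,10]\cup[16,18].$$
In this game the sufficient condition of [1] is also necessary.

That condition can miss most lossless divisions, however. For $m=1024$ and $0<r<1/2$, it gives $10$ intervals in $[0,B/2]$, while the true number is $512$.

## V. Conclusion

For a weaker two-player team on two equal battlefields, we determined every lossless division when $r<2/3$. The answer depends on the factorizations of $m$, $2m$ and $m+1$. In this range, lossless divisions are rare for almost all $m$. Exact optimal design is also at least as hard as factoring, even though an instance consists of only three numbers.

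The range $2/3\le r<1$ remains open. Our example at $r=2/3$ shows that further families appear there, and it would be useful to know whether lossless divisions stay rare. We also do not know the complexity of testing whether a single prescribed division is lossless.
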